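# Stepsize Acceleration of the Inexact Uzawa Algorithm: The Worst-Case Error Threshold Is of Order $(\log\kappa)^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Uzawa algorithm for a saddle point problem is a gradient method for the Schur complement system, with gradients of relative error at most $\eta$. Barzilai-Borwein and related stepsizes are used to speed it up. We determine how much any choice of stepsizes can gain in the worst case. Let the Schur complement be positive definite with condition number at most $\kappa$, and let $\eta\le 1/2$. We prove that $\Omega(\kappa e^{-C/\eta^2})$ iterations per digit are necessary, even if the stepsizes are adaptive, random or negative and are chosen with full knowledge of the problem. Conversely, for every $p\in(1/2,1)$ we construct random positive stepsizes that need $O(\kappa^p+\kappa e^{-c_p/\eta^2})$ iterations per digit in mean square. They use only $\eta$ and bounds on the spectrum, and the errors may depend on the past but not on future coin tosses. Thus, at a fixed tolerance, no stepsize rule improves the worst-case order of the Uzawa algorithm. If randomization is allowed, a power of $\kappa$ can be saved if and only if $\eta=O((\log\kappa)^{-1/2})$.

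**Keywords.** Saddle point problem, inexact Uzawa algorithm, Barzilai-Borwein method, relative error, iteration complexity.

## 1. Introduction

This paper is concerned with the linear system

$$\begin{pmatrix}A&B^T\\ B&-D\end{pmatrix}\begin{pmatrix}u\\ x\end{pmatrix}=\begin{pmatrix}f\\ h\end{pmatrix},\tag{1.1}$$

in which $A$ is symmetric positive definite and $D$ is symmetric positive semidefinite. Eliminating $u$ gives $Sx=b$, with $S=BA^{-1}B^T+D$ and $b=BA^{-1}f-h$. We assume that the spectrum of $S$ lies in $[L/\kappa,L]$ for some $L>0$. When systems with $A$ are solved only approximately, the Uzawa iteration takes the following form.

**Algorithm 1.1** *(Inexact Uzawa with variable stepsizes)*

*Step 1. Choose $x_0$ and set $k=0$.*

*Step 2. Compute $u_{k+1}$ with $Au_{k+1}=f-B^Tx_k+r_k$, where $r_k$ is the inner residual, and set $\tilde g_k=Dx_k-Bu_{k+1}+h$.*

*Step 3. Choose $\alpha_k$, set $x_{k+1}=x_k-\alpha_k\tilde g_k$, increase $k$ by one and return to Step 2.*

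Write $e_k=x_k-S^{-1}b$ and $\|e\|_S^2=e^TSe$. The gradient of $\frac12x^TSx-b^Tx$ at $x_k$ is $g_k=Se_k$, and $\tilde g_k=g_k-BA^{-1}r_k$. The inner stopping test $\|r_k\|\le\tau\|\tilde g_k\|$ therefore leads to

$$e_{k+1}=e_k-\alpha_k\tilde g_k,\qquad \|\tilde g_k-g_k\|\le\eta\|\tilde g_k\|,\tag{1.2}$$

with $\eta=\tau\|BA^{-1}\|$.

Elman and Golub [7] analyzed a constant stepsize, with $\|\tilde g_{k-1}\|$ in the stopping test. A constant stepsize needs on the order of $\kappa$ iterations per digit. Hu and Dai [13] replaced it by the Barzilai-Borwein (BB) stepsize [5] and proved $R$-linear convergence, under either test, for sufficiently small $\eta$. In their experiments the BB algorithm was much faster than the Uzawa algorithm and tolerated errors of similar size. They asked for theoretical estimates of the admissible $\eta$, for a proof of the speedup in any dimension, and for an efficient inexact method of BB type. These requests have a common core: *for which $\eta$ can a choice of stepsizes make (1.2) substantially faster than the Uzawa algorithm?*

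For exact gradients the answer is known. Young's Chebyshev stepsizes [20] attain the optimal order $\sqrt\kappa$. Stable orderings of these stepsizes were studied by Lebedev and Finogenov [16] and by Agarwal, Goel and Zhang [1]. Recursive and random stepsize sequences are treated by Altschuler and Parrilo [2, 3]. For the BB method itself, Li and Sun [17] obtained the factor $1-1/\kappa$, and Yang and Yuan [19] found the sharp worst-case factor $(\kappa-1)/(\kappa+1)$.

For relative errors, Golub and Overton [10] studied the Chebyshev and Richardson iterations. Tight worst cases are known for exact line search [6] and for conjugate gradients with variable preconditioning [14]. These concern particular methods that decrease the energy at every step, and they do not cover nonmonotone stepsizes. Momentum methods keep the order $\sqrt\kappa$ when $\eta$ is at most a suitable negative power of $\kappa$ [8, 15]. Vasin and Gasnikov [18] report $\eta=O(\kappa^{-1/4})$ as the available sufficient condition. They also prove that linear-span methods cannot keep this order uniformly when $\eta\log\kappa\to\infty$.

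We consider all stepsize rules at once. A rule may choose any real $\alpha_k$, using $S$, $b$, the vectors $\tilde g_0,\dots,\tilde g_k$ and coin tosses. Errors are called *admissible* if they satisfy (1.2) and do not anticipate future coin tosses. Otherwise they are arbitrary. Let $N(\kappa,\eta,\varepsilon)$ be the least $N$ for which some rule guarantees

$$\mathbb E\|e_N\|_S^2\le\varepsilon\|e_0\|_S^2$$

in every dimension, for all $S$ as above, all $e_0$ and all admissible errors. Our main result is that, for $\kappa\ge2$, $0<\eta\le1/2$, $0<\varepsilon\le1/64$ and $1/2<p<1$,

$$c\left(\sqrt\kappa+\kappa e^{-C/\eta^2}\right)\le\frac{N(\kappa,\eta,\varepsilon)}{\log(1/\varepsilon)}\le C_p\left(\kappa^p+\kappa e^{-c_p/\eta^2}\right).\tag{1.3}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

By (1.3), for small fixed $\eta$ and large $\kappa$, the best possible speedup over the Uzawa algorithm is $\exp(\Theta(\eta^{-2}))$. It does not grow with $\kappa$. On the other hand, stepsizes alone achieve $\kappa^{1/2+o(1)}$ whenever $\eta=o((\log\kappa)^{-1/2})$. This tolerance is far larger than the negative powers of $\kappa$ quoted above, although those results also cover nonquadratic functions and give the exact order $\sqrt\kappa$.

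Section 2 proves the lower bound by constructing a norm that no step can decrease appreciably. Section 3 constructs the stepsizes for the upper bound. Section 4 combines the two, returns to problem (1.1), and extends the upper bound to the stopping test of [7] and [13]. Section 5 discusses what remains open.

## 2. A lower bound for all stepsize rules

The idea is as follows. A gradient method removes error components at well separated eigenvalues one after another, so the distance it travels behaves like their $\ell_1$ norm. The same effect is behind the $\sqrt{\log\kappa}$ path-length bounds of Gupta, Balakrishnan and Ramdas [12]. An error of Euclidean size $\eta$ spread over $R$ eigenvalues has $\ell_1$ size $\eta\sqrt R$. For $R$ of order $\eta^{-2}$, it can replace everything that a step removes. We make this precise with a specially chosen norm, in the spirit of the extremal norms of switched systems [4].

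**Theorem 2.1** *Let $0<\eta<1$, $R=\lceil2048/\eta^2\rceil$ and $\delta=4\cdot66^R/\kappa$, and suppose that $\delta\le1/2$. Put $n=\lfloor\log_2\kappa\rfloor$ and $S=\mathrm{diag}(1,2,4,\dots,2^n)$. There are a norm $\Phi$ on $\mathbb R^{n+1}$ and a map $F:\mathbb R^{n+1}\to\mathbb R^{n+1}$ such that, for every $v$ and every real $\alpha$,*

$$\|F(v)-Sv\|\le\eta\|F(v)\|,\qquad \Phi(v-\alpha F(v))\ge(1-\delta)\Phi(v).\tag{2.1}$$

*If $e_0=(1,0,\dots,0)^T$ and $\tilde g_k=F(e_k)$, then every sequence of real stepsizes satisfies*

$$\|e_k\|_S^2\ge\tfrac18(1-\delta)^{2k}\|e_0\|_S^2\qquad\text{for all }k.\tag{2.2}$$

**Proof** Number the coordinates $0,\dots,n$, and note that $n\ge R$. Consider the sets $T\subset\{0,\dots,n\}$ that contain $0$. For $i\in T$, let $k_T(i)$ be the largest $k\ge0$ such that $i-k,\dots,i$ all belong to $T$. Define

$$\varphi_i^T=\left(2-2^{-k_T(i)}\right)\prod_{m\in T,\ m>i}\left(1-2^{i-m}\right),\qquad \Phi_T(v)=\sum_{i\in T}\varphi_i^T|v_i|,\qquad \Phi(v)=\max_T\Phi_T(v).$$

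Since $\prod_{j\ge1}(1-2^{-j})>1/4$, we have $1/4\le\varphi_i^T\le2$. In particular, $\Phi$ is a norm.

Set $F(0)=0$. Fix $v\ne0$, put $g=Sv$, and choose $T$ with $\Phi_T(v)=\Phi(v)$. We derive two bounds for $\Phi_T(g)$ from the maximality of $T$.

*Removing an index.* We claim that

$$\Phi_T(g)\le4\|g\|.\tag{2.3}$$

This is clear if $T=\{0\}$. Otherwise let $l=\max T$ and $T^-=T\setminus\{l\}$. Then $\varphi_i^T=(1-2^{i-l})\varphi_i^{T^-}$ for $i\in T^-$, so

$$0\le\Phi_T(v)-\Phi_{T^-}(v)=2^{-l}\left(\varphi_l^T|g_l|-\Phi_{T^-}(g)\right).$$

Hence $\Phi_{T^-}(g)\le2|g_l|$, and $\Phi_T(g)\le\Phi_{T^-}(g)+2|g_l|\le4|g_l|$.

*Inserting an index.* We claim that

$$\Phi_T(g)\le33^{|T|}\,\Phi(v).\tag{2.4}$$

Split $T$ into maximal runs of consecutive integers, and put $s(m)=\sum_{i\in T,\,i<m}\varphi_i^T|g_i|$. If the run containing $0$ has length $l$, then $s(l)\le2^l\Phi(v)$.

Let $\{m+1,\dots,m+l\}$ be any other run, and add $m$ to $T$. The coefficients with index $i<m$ are multiplied by $1-2^{i-m}$, which lowers $\Phi_T(v)$ by $2^{-m}s(m)$. No coefficient with index above $m$ decreases. For $i=m+1+k$ with $0\le k<l$, the number $k_T(i)=k$ grows by at least one, so this coefficient grows by at least $2^{-k-3}$. Maximality of $T$ gives $2^{-k-3}|v_i|\le2^{-m}s(m)$, that is, $|g_i|\le4^{k+2}s(m)$. Summing over the run, we get

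$$s(m+l+1)\le\Big(1+32\sum_{k<l}4^k\Big)s(m)\le33^l\,s(m).$$

Applying this to the runs in increasing order proves (2.4).

*A functional nearly orthogonal to $g$.* If $|T|\ge R$, let $T'=T$. Otherwise let $T'=T\cup\{n-R+1,\dots,n\}$. In the second case, for $i\in T$,

$$\left(1-2^i\,2^{R-n}\right)\varphi_i^T\le\varphi_i^{T'}\le2\varphi_i^T,$$

and (2.4) gives $2^{R-n}\Phi_T(g)\le66^R2^{-n}\Phi(v)\le\frac\delta2\Phi(v)$. Together with (2.3), this shows that in both cases

$$\sum_{i\in T}\varphi_i^{T'}|v_i|\ge\left(1-\frac\delta2\right)\Phi(v),\qquad \sum_{i\in T}\varphi_i^{T'}|g_i|\le8\|g\|.\tag{2.5}$$

Since $\Phi_{T'}(v)\le\Phi(v)$, it also follows that

$$\sum_{i\in T'\setminus T}\varphi_i^{T'}|v_i|\le\frac\delta2\Phi(v).\tag{2.6}$$

Define a vector $\psi$ by $\psi_i=\pm\varphi_i^{T'}$ on $T'$ and $\psi_i=0$ elsewhere. On $T$, choose the signs so that $\psi_iv_i\ge0$. On $T'\setminus T$, choose them one at a time, so that each new term $\psi_ig_i$ has sign opposite to the sum of the preceding terms. Each new term has modulus at most $2\|g\|$. Thus (2.5) and (2.6) yield

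$$\psi^Tv\ge(1-\delta)\Phi(v),\qquad|\psi^Tg|\le8\|g\|,\qquad\|\psi\|\ge\sqrt R/4 .$$

Now set

$$F(v)=g-\frac{\psi^Tg}{\|\psi\|^2}\,\psi .$$

Then $\|F(v)-g\|\le32\|g\|/\sqrt R\le\eta\|g\|/\sqrt2$. By Pythagoras' theorem, $\|F(v)\|\ge\|g\|/\sqrt2$. This proves the first part of (2.1). Since $\psi^TF(v)=0$, every real $\alpha$ satisfies

$$\Phi(v-\alpha F(v))\ge\psi^T(v-\alpha F(v))=\psi^Tv\ge(1-\delta)\Phi(v).$$

Finally, $\Phi(v)\le2\sum_i|v_i|\le\sqrt8\,\|v\|_S$ and $\Phi(e_0)\ge1=\|e_0\|_S$. Hence (2.2) follows from (2.1). *q.e.d.*

The inexact gradient in Theorem 2.1 is a fixed function of the current point, and it is the same for all algorithms. The theorem therefore covers BB stepsizes, their cyclic and safeguarded variants, line searches, and even the best stepsizes in hindsight. By (2.1), the $R$-linear factor is at least $1-\delta$ from every starting point other than the solution.

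## 3. Random stepsizes for the upper bound

In this section $\eta\le1/2$, and $S$ is scaled so that $L=1$. Then (1.2) gives $\|\tilde g_k-g_k\|\le2\eta\|g_k\|$. *Every norm of a random vector is understood in the root-mean-square sense.* For $\theta>0$ put

$$|v|_\theta=\|(I+\theta S)^{1/2}v\|,\qquad G_\theta(v)=\|S(I+\theta S)^{-1/2}v\|,\qquad \beta_\theta(\lambda)=\frac{\theta\lambda}{1+\theta\lambda}.$$

We shall freely use the relation $\theta G_\theta(v)=|\beta_\theta(S)v|_\theta\le|v|_\theta$ and, for $t\le\theta$, the relations

$$|v|_t\le|v|_\theta\le\sqrt{\theta/t}\,|v|_t,\qquad G_\theta(v)\le G_t(v)\le\sqrt{\theta/t}\,G_\theta(v).$$

A *sweep* is a finite sequence of positive stepsizes, generated with fresh coins that are tossed as the sweep proceeds. It maps the error $e$ to $P(S)e+d$. Here $P(\lambda)=\prod_k(1-\alpha_k\lambda)$ is its *polynomial*, and $d$ is the *perturbation* caused by the gradient errors. We call it a *$(\theta,\gamma)$-sweep* if

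$$|P(\lambda)|\le(1+\theta\lambda)^{-1}\ \text{ on }[0,1],\qquad |d|_\theta\le\gamma\,\theta G_\theta(e).\tag{3.1}$$

The first inequality must hold for every outcome of the coins. The second must hold for every $e$ and all admissible errors. By conditioning on the past, it then holds for random $e$ as well.

Such a sweep acts like an implicit gradient step of length $\theta$ with relative error $\gamma$. A single step of length $\alpha\le1$ is an $(\alpha,4\eta)$-sweep. Our goal is a $(\theta,O(\eta))$-sweep with $O(\theta^p)$ steps. We start with the effect of repeating a sweep.

**Lemma 3.1** *Apply $N$ successive $(\theta,\gamma)$-sweeps to $e$, where $\gamma\le1/2$. Let $y_k$ be the total perturbation after $k$ of them. Put $T=N\theta$ and $\Delta=1+\log N$. Then*

$$\sum_{k=1}^NG_\theta(y_k)^2\le8N\gamma^2G_T(e)^2,\tag{3.2}$$

$$|y_N|_T\le4\gamma\,TG_T(e).\tag{3.3}$$

*In particular, the $N$ sweeps form a $(T,4\gamma)$-sweep. If $\gamma\sqrt\Delta\le1/4$, then also*

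$$|y_N|_T\le7\gamma\sqrt\Delta\;|\beta_T(S)e|_\theta.\tag{3.4}$$

**Proof** Let $v_k$ be the error after $k$ sweeps, and let $d_k$ be the perturbation of the next sweep. Fix an eigenvector of $S$ with eigenvalue $\lambda$. A hat denotes the coordinate along this eigenvector, multiplied by $(1+\theta\lambda)^{1/2}$. Put $\beta=\beta_\theta(\lambda)$ and $\rho=1-\beta$. For every outcome,

$$|\hat y_k|\le\sum_{i<k}\rho^{k-1-i}|\hat d_i|,\qquad|\hat v_k|\le\rho^k|\hat e|+|\hat y_k|.\tag{3.5}$$

We also have

$$\frac{1+T\lambda}{1+\theta\lambda}\le1+N\beta,\qquad(1+N\beta)\sum_{k<N}\rho^{2k}\le2N.\tag{3.6}$$

Each scalar estimate below is squared, summed over an orthonormal eigenbasis, and averaged over the outcomes.

Let $\Gamma_0^2=\sum_{k<N}\theta^2G_\theta(v_k)^2$. Since $\sum_{j\ge0}\beta\rho^j=1$, Young's convolution inequality and (3.1) give

$$\sum_{k\le N}\theta^2G_\theta(y_k)^2\le\sum_{i<N}|d_i|_\theta^2\le\gamma^2\Gamma_0^2.$$

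By (3.5) and (3.6), $\Gamma_0\le\sqrt{2N}\,\theta G_T(e)+\gamma\Gamma_0$. Hence $\Gamma_0\le2\sqrt{2N}\,\theta G_T(e)$, which proves (3.2). The Cauchy-Schwarz inequality, (3.5) and (3.6) give $|y_N|_T\le\sqrt{2N}\,\gamma\Gamma_0$, which proves (3.3). The bound on the polynomial follows from $(1+\theta\lambda)^N\ge1+T\lambda$.

For (3.4), let $\Gamma_1^2=\sum_{k<N}(k+1)\theta^2G_\theta(v_k)^2$ and $Z^2=\sum_{i<N}(i+1)\hat d_i^2$. Note that $\sum_i|\hat d_i|\le\sqrt\Delta\,Z$ and $\sum_{j\ge1}j\beta^2\rho^{2(j-1)}\le1$. Insert $\sqrt{k+1}\le\sqrt{i+1}+\sqrt{k-i}$ in (3.5), and apply Young's inequality to each of the two resulting sums. This gives

$$\Big(\sum_{k<N}(k+1)\beta^2\hat y_k^2\Big)^{1/2}\le(1+\sqrt\Delta)\,Z.$$

Moreover, $\sum_{k<N}(k+1)\beta^2\rho^{2k}\le\min\{1,N\beta\}^2\le4\beta_T(\lambda)^2$. Therefore

$$\Gamma_1\le2|\beta_T(S)e|_\theta+2\gamma\sqrt\Delta\,\Gamma_1,$$

and so $\Gamma_1\le4|\beta_T(S)e|_\theta$. Finally, using $N=(i+1)+(N-1-i)$ and $j\beta\rho^j\le1$, we find that

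$$(1+N\beta)\sum_{i<N}\frac{\rho^{2(N-1-i)}}{i+1}\le2\Delta+1\le3\Delta.$$

By the Cauchy-Schwarz inequality, $|y_N|_T\le\sqrt{3\Delta}\,\gamma\Gamma_1$, and (3.4) follows. *q.e.d.*

A long step magnifies the errors left at large eigenvalues by the steps just before it. Inequality (3.2) shows that these errors are small on average over time. We therefore take the long step at a random time. Selecting a random iterate to exploit an averaged bound is a familiar device; see Ghadimi and Lan [9].

Suppose that sweeps $U_t$ are available for $1\le t\le\sigma$, where $\sigma>1$. Define

$$t_0=\sigma,\qquad t_j=\max\left\{1,\ \sigma\,2^{-2^{j-1}}\right\},\qquad N_j=2\lceil t_{j-1}/t_j\rceil\qquad(1\le j\le s),$$

where $s$ is the first index with $t_s=1$.

**Algorithm 3.2** *(Protected step of length $a$ at scale $\sigma$)*

*Step 1. For $j=1,\dots,s$, apply $U_{t_j}$ repeatedly. After the $k$-th application, if $k>N_j$, toss a coin and end stage $j$ with probability $1/(2N_j-k+1)$.*

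*Step 2. Take one gradient step of length $a$.*

*Step 3. For $j=s,\dots,1$, apply $U_{t_j}$ exactly $N_j$ times.*

The length of stage $j$ in Step 1 is uniformly distributed on $\{N_j+1,\dots,2N_j\}$.

**Lemma 3.3** *There are absolute constants $c$ and $C$ with the following property. Let $\theta=Q\sigma$ with $Q\ge1$, let $0<a\le\theta$, and let $H\ge1+\log\sigma$. Suppose that $U_t$ is a $(t,\gamma)$-sweep for $1\le t\le\sigma$, where $\eta\le\gamma$ and $\gamma\sqrt H\le c$. Then the polynomial of Algorithm 3.2 is $(1-a\lambda)W(\lambda)$, with $|W(\lambda)|\le(1+\sigma\lambda)^{-2}$ on $[0,1]$. Its perturbation satisfies*

$$|d|_\sigma\le C\gamma\,\theta G_\sigma(e),\tag{3.7}$$

$$\|(I+\theta S)^{-1}d\|\le C\gamma\,\sigma G^*(e)+C\left(\eta+\gamma^2\sqrt H\right)\theta G_\sigma(e),\tag{3.8}$$

*where $G^*(e)=\|S(I+\theta S)(I+\sigma S)^{-3/2}e\|$.*

**Proof** Write $G=G_\sigma(e)$, so that $G\le G^*(e)\le QG$. Put $T_j=N_jt_j$. The definitions give

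$$2t_{j-1}\le T_j\le4t_{j-1},\qquad1+\log N_j\le C2^j,\qquad2^s\le CH,\qquad t_j\le t_{j-1}/2\ \ (j<s).\tag{3.9}$$

Let $R_j$ and $R_j'$ be the polynomials of stage $j$ in Steps 1 and 3. Let $R_{>j}$ and $R'_{>j}$ be their products over the stages with index above $j$. By (3.1) and Bernoulli's inequality, on $[0,1]$ we have

$$|R_j|,\ |R'_j|\le(1+t_{j-1}\lambda)^{-2},\qquad|R_{>j}|,\ |R'_{>j}|\le4(1+t_j\lambda)^{-2}.\tag{3.10}$$

The factor $4$ covers the empty product at $j=s$. The assertion about $W$ follows.

*Analysis of Step 1.* Let $v_0=e$, and let $v_j=R_j(S)v_{j-1}+w_j$ be the error after stage $j$. Consider an auxiliary run of $2N_j$ sweeps from $v_{j-1}$, in which all stopping coins of this stage say "continue". The errors do not anticipate the coins. Hence, conditionally on stage $j$ having length $k$, it has the same distribution as the first $k$ sweeps of the auxiliary run. Averaging over $k$ and using (3.2) and (3.3), we obtain

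$$G_{t_j}(w_j)\le4\gamma\,G_{t_{j-1}}(v_{j-1}),\qquad\|w_j\|\le32\gamma\,t_{j-1}G_{t_{j-1}}(v_{j-1}).$$

With (3.10), this gives $G_{t_j}(v_j)\le(1+4\gamma)G_{t_{j-1}}(v_{j-1})$. Since $s\le C\sqrt H$, we have $(1+4\gamma)^s\le2$ if $c$ is small. Consequently,

$$G_{t_j}(w_j)\le8\gamma G,\qquad\sum_j\|w_j\|\le C\gamma\sigma G,\qquad\|Sv_s\|\le3G.\tag{3.11}$$

*Analysis of Step 2.* The gradient error $\xi$ of this step satisfies $\|\xi\|\le6\eta G$. The error after the step is

$$z=(I-aS)R_{>0}(S)e+\sum_{j=1}^s(I-aS)R_{>j}(S)w_j-a\xi.\tag{3.12}$$

*Analysis of Step 3.* Write the error before stage $j$ as $R'_{>j}(S)z+Y_j$, and the final error as $R'_{>0}(S)z+Y_0$. Thus $Y_s=0$. By (3.4), (3.9) and (3.10),

$$|Y_{j-1}|_{t_{j-1}}\le\left(1+C\gamma2^{j/2}\right)|Y_j|_{t_j}+C\gamma2^{j/2}\|\beta_{T_j}(S)z\|.$$

Because $\gamma\sum_j2^{j/2}\le C\gamma\sqrt H\le C$, it follows that

$$|Y_0|_\sigma\le C\gamma\,\mathcal N(z),\qquad\text{where }\ \mathcal N(v)=\sum_{i=1}^s2^{i/2}\|\beta_{T_i}(S)v\|.$$

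From $\beta_{T_i}(\lambda)\le\min\{1,4t_{i-1}\lambda\}$ and (3.9) we get

$$\mathcal N(v)\le C\sigma\|Sv\|,\qquad\mathcal N(v)\le C\sqrt H\,\|v\|,\qquad\mathcal N\big((I+t_jS)^{-1}v\big)\le C2^{j/2}\|v\|.\tag{3.13}$$

For the last estimate, bound the multiplier $\beta_{T_i}(\lambda)/(1+t_j\lambda)$ by $1$ when $i\le j+1$, and by $4t_{i-1}/t_j\le2^{3+j-i}$ otherwise.

We apply (3.13) to the parts of (3.12), using (3.10) and (3.11). The three estimates give, in turn,

$$\mathcal N\big((I-aS)R_{>0}(S)e\big)\le C\sigma G^*(e),$$

$$\mathcal N\Big(\sum_jR_{>j}(S)w_j-a\xi\Big)\le C\sqrt H\,(\gamma\sigma+\eta\theta)G,$$

$$\sum_j\mathcal N\big(aSR_{>j}(S)w_j\big)\le C\theta\sum_j2^{j/2}G_{t_j}(w_j)\le C\gamma\sqrt H\,\theta G.$$

Hence

$$|Y_0|_\sigma\le C\gamma\sigma G^*(e)+C\left(\eta+\gamma^2\sqrt H\right)\theta G.\tag{3.14}$$

The total perturbation is

$$d=R'_{>0}(S)(I-aS)\sum_jR_{>j}(S)w_j-aR'_{>0}(S)\xi+Y_0.$$

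By (3.10) and (3.11), the first term contributes at most $CQ\gamma\sigma G$ to the left side of (3.7), and at most $C\gamma\sigma G$ to that of (3.8). The second contributes at most $C\eta\theta G$ to each. Together with (3.14), this proves both inequalities. *q.e.d.*

In (3.8), the term of first order in $\gamma$ carries the small scale $\sigma$. The large scale $\theta$ multiplies only $\eta$ and $\gamma^2\sqrt H$. This will keep the error level from growing through the recursion below.

Let $K\ge16$, $m=\lceil\sqrt K\log K\rceil$ and $M=3m+1$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, put

$$\chi(\omega)=\mathcal T_m\Big(\frac{K+1-2\omega}{K-1}\Big)\Big/\mathcal T_m\Big(\frac{K+1}{K-1}\Big)=\prod_{i=1}^m\Big(1-\frac\omega{\omega_i}\Big),\qquad\omega_i\in[1,K].$$

This polynomial satisfies

$$|\chi(\omega)|\,(1+\omega/K)^{-M}\le(1+\omega)^{-1}\qquad\text{for all }\omega\ge0.\tag{3.15}$$

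To see this, let $\cosh\phi=(K+1)/(K-1)$, so that $\phi\ge2/\sqrt K$. The denominator of $\chi$ is $\cosh m\phi\ge K^2/2\ge2K$, which settles the range $1\le\omega\le K$. Next, $\sum_i\omega_i^{-1}=-\chi'(0)=(m/\sqrt K)\tanh m\phi\ge1$, so $0\le\chi(\omega)\le e^{-\omega}$ on $[0,1]$. For $\omega\ge K$, the inequality $\mathcal T_m(y)\le(2y)^m$, valid for $y\ge1$, gives

$$2K|\chi(\omega)|\le(8\omega/K)^m\le(1+\omega/K)^{3m},$$

and (3.15) follows in this range too.

The recursion has a second parameter $Q\ge K$. As in [2], long steps are placed between copies of shorter schedules.

**Algorithm 3.4** *(The sweep $U_\theta$, $\theta\ge1$)*

*Step 1. If $\theta\le Q$, take $\lceil\theta\rceil$ steps of length $\theta/\lceil\theta\rceil$ and stop.*

*Step 2. Apply $U_{\theta/K}$ exactly $M$ times.*

*Step 3. For $i=1,\dots,m$, run Algorithm 3.2 with $a=\theta/\omega_i$ and $\sigma=\theta/Q$.*

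*Step 4. Apply $U_{\theta/K}$ exactly $M$ times.*

For use in Section 4, we define the *cost* of a sequence of steps as $\sum_k\log_2(4+2\alpha_k)$. It is at least the number of steps.

**Lemma 3.5** *For each $p\in(1/2,1)$ there are constants $K$, $Q$, $C_1$ and $C_2\ge5C_1$, depending only on $p$, such that $U_\theta$ always has cost at most $6Q\theta^p$, and $U_\theta$ is a $(\theta,C_1\eta)$-sweep whenever $C_2\eta\sqrt{1+\log\theta}\le1$.*

**Proof** Choose $K$ so large that $M\le\min\{K^p/4,\,2^{-10}K\}$. The number $Q$ will be chosen large in terms of $K$ and $p$. Since $U_\theta$ calls only sweeps $U_t$ with $1\le t\le\theta/K$, we may argue by induction.

*Cost.* The bound is clear for $\theta\le Q$. In Algorithm 3.2, for $2\le j<s$ we have

$$N_jt_j^p=2\sigma^p\big(2^{2^{j-2}}\big)^{1-2p}.$$

These terms are summable because $p>1/2$. Also $N_1t_1^p\le4\sigma^p$ and $N_st_s^p\le4\max\{2,\sqrt\sigma\}$. Thus $3\sum_jN_jt_j^p\le C_p\sigma^p$. Each long step costs at most $3\sqrt\theta$. The cost of $U_\theta$ is therefore at most

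$$2M\cdot6Q(\theta/K)^p+m\left(3\sqrt\theta+6QC_p(\theta/Q)^p\right),$$

which does not exceed $6Q\theta^p$ when $Q$ is large.

*Polynomial.* Put $\omega=\theta\lambda$. The polynomials of Steps 2 and 4 are each bounded in modulus by $(1+\omega/K)^{-M}$, and that of Step 3 by $|\chi(\omega)|$. So the first part of (3.1) follows from (3.15).

*Perturbation.* Put $\gamma=C_1\eta$ with $C_1\ge16$, and $H=1+\log\theta$. We take $C_2$ so large that all smallness assumptions of Lemmas 3.1 and 3.3 hold. For $\theta\le Q$, Lemma 3.1 shows that $U_\theta$ is a $(\theta,16\eta)$-sweep.

Now let $\theta>Q$. Write $V=\theta G_\theta(e)$ and $T=M\theta/K$, so that $\sigma\le T\le\theta$. Below, $C_K$ depends only on $K$, and $C_Q$ only on $K$ and $Q$.

By (3.3), the perturbation $w$ of Step 2 satisfies

$$|w|_T\le4\gamma\sqrt{M/K}\,V\le\gamma V/8.$$

By (3.15), its contribution to the final perturbation is at most $\gamma V/8$ in the norm $|\cdot|_\theta$.

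For $i=1,\dots,m+1$, let $v_i=E_i(S)e+X_i$ be the error after $i-1$ protected steps. Here $E_i$ is the polynomial of all steps taken so far, and $X_1=w$. Since $M\ge m+2$,

$$|E_i(\lambda)|\le(1+\omega)^m(1+\omega/K)^{-M}\le C_K(1+\omega)^{-2}.\tag{3.16}$$

Hence $\theta G_\sigma(E_i(S)e)\le\theta G^*(E_i(S)e)\le C_KV$. The polynomial of a protected step has modulus at most $Q$. So (3.7) gives

$$|X_{i+1}|_\sigma\le Q|X_i|_\sigma+C\gamma\left(C_KV+Q|X_i|_\sigma\right).$$

It follows that $|X_i|_\sigma\le C_Q\gamma V$ for all $i\le m+1$. Therefore

$$\theta G_\sigma(v_i)\le\theta G^*(v_i)\le(C_K+C_Q\gamma)V.\tag{3.17}$$

Let $d_i$ be the perturbation of the $i$-th protected step. The polynomial of all later steps also obeys the bound (3.16). By (3.8) and (3.17), the vectors $d_i$ together contribute, in the norm $|\cdot|_\theta$, at most

$$C_K\sum_{i=1}^m\|(I+\theta S)^{-1}d_i\|\le\left(\frac{C_K\gamma}Q+C_Q\left(\eta+\gamma^2\sqrt H\right)\right)V.$$

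It remains to bound the perturbation $w'$ of Step 4. By (3.15), $G_T(E_{m+1}(S)e)\le G_\theta(e)$. Hence (3.3) yields

$$|w'|_\theta\le4\gamma\sqrt{\theta T}\,G_T(v_{m+1})\le\gamma V/8+C_Q\gamma^2V.$$

Adding the three contributions, we obtain

$$|d|_\theta\le\left(\frac\gamma4+\frac{C_K\gamma}Q+C_Q\eta+C_Q\gamma^2\sqrt H\right)V.$$

Choose first $Q\ge4C_K$, then $C_1\ge4C_Q$, and finally $C_2\ge4C_QC_1$. Each of the four terms in parentheses is then at most $\gamma/4$. This completes the induction. *q.e.d.*

**Theorem 3.6** *Let $1/2<p<1$, $0<\eta\le1/2$ and $0<\varepsilon\le1/2$. There is a random sequence of positive stepsizes, depending only on $p,\eta,\varepsilon,\kappa$ and $L$, such that the final error $e$ satisfies $\mathbb E\|e\|_S^2\le\varepsilon\|e_0\|_S^2$ for all admissible errors. Its cost, and hence its length, is always at most*

$$C_p\left(\kappa^p+\kappa e^{-c_p/\eta^2}\right)\log(1/\varepsilon).\tag{3.18}$$

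**Proof** Let $c_0=1/(2C_2^2)$, and suppose first that $\eta^2\le c_0$. Put $\theta=\min\{\kappa,e^{c_0/\eta^2}\}$. By Lemma 3.5, $U_\theta$ is a $(\theta,\gamma)$-sweep with $\gamma\le1/5$.

Let this sweep map $e$ to $e^+$. We have $\theta\|v\|_S^2=|\beta_\theta(S)^{1/2}v|_\theta^2$ for every $v$, and $\beta_\theta P^2\le\beta_\theta-\beta_\theta^2$. Expanding the square and using (3.1), we get

$$\theta\|e^+\|_S^2\le\theta\|e\|_S^2-(1-2\gamma-\gamma^2)\,|\beta_\theta(S)e|_\theta^2\le\Big(1-\frac\theta{4\kappa}\Big)\theta\|e\|_S^2.$$

The last inequality uses $\beta_\theta(\lambda)\ge\theta/(2\kappa)$ for $\lambda\ge1/\kappa$. Thus $\lceil(4\kappa/\theta)\log(1/\varepsilon)\rceil$ sweeps suffice. Their cost is at most $C_p\kappa\theta^{p-1}\log(1/\varepsilon)$, which gives (3.18) with $c_p=(1-p)c_0$.

If $\eta^2>c_0$, use the constant stepsize $1-\eta$. By (1.2), $g_k^T\tilde g_k\ge(1-\eta)\|\tilde g_k\|^2$ and $\|g_k\|\le(1+\eta)\|\tilde g_k\|$. Therefore

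$$\|e_{k+1}\|_S^2\le\|e_k\|_S^2-(1-\eta)^2\|\tilde g_k\|^2\le\Big(1-\frac1{9\kappa}\Big)\|e_k\|_S^2.$$

This again gives (3.18), since now $c_p/\eta^2<1$. *q.e.d.*

## 4. The threshold and saddle point problems

**Theorem 4.1** *The bounds (1.3) hold for $\kappa\ge2$, $0<\eta\le1/2$, $0<\varepsilon\le1/64$ and $1/2<p<1$. In particular, fix $\varepsilon$ and let $\kappa\to\infty$, with $\eta=\eta(\kappa)\in(0,1/2]$.*

*(i) If $\eta$ is constant, then $N(\kappa,\eta,\varepsilon)=\Theta(\kappa)$.*

*(ii) $N(\kappa,\eta,\varepsilon)=O(\kappa^{1-a})$ for some $a>0$ if and only if $\eta=O((\log\kappa)^{-1/2})$.*

*(iii) If $\eta=o((\log\kappa)^{-1/2})$, then $N(\kappa,\eta,\varepsilon)=\kappa^{1/2+o(1)}$.*

**Proof** The upper bound is Theorem 3.6, with zero steps appended to make the length deterministic.

For the lower bound we use the classical sharpness of the Chebyshev estimate [11]. For each $N$ there are a matrix $S$ with spectrum in $[1,\kappa]$ and a vector $e_0\ne0$ such that

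$$\|P(S)e_0\|_S\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|e_0\|_S$$

for every polynomial $P$ of degree at most $N$ with $P(0)=1$. Exact gradients are admissible, so $N(\kappa,\eta,\varepsilon)\ge c\sqrt\kappa\log(1/\varepsilon)$.

Let $R$ and $\delta$ be as in Theorem 2.1. If $\delta>1/2$, then $\kappa\,66^{-R}<8$, and the bound just obtained suffices. If $\delta\le1/2$, then (2.2) holds for every outcome of the coins. Since $1-\delta\ge e^{-2\delta}$, it gives

$$N(\kappa,\eta,\varepsilon)\ge\frac{\log(1/(8\varepsilon))}{4\delta}\ge\frac{\kappa\log(1/\varepsilon)}{32\cdot66^R}.$$

As $66^R\le e^{C/\eta^2}$, this proves (1.3). Statements (i)–(iii) follow directly, letting $p$ decrease to $1/2$ for (iii). *q.e.d.*

We now return to Algorithm 1.1. Besides the test used so far, we treat the test of [7] and [13], in which the previous outer residual controls the inner solve.

**Theorem 4.2** *Consider Algorithm 1.1 with an inner solver that does not anticipate coin tosses. Let $\eta=\tau\|BA^{-1}\|>0$, $1/2<p<1$ and $0<\varepsilon\le1/2$.*

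*(i) Suppose that $\|r_k\|\le\tau\|\tilde g_k\|$ for all $k$ and $\eta\le1/2$. Then the stepsizes of Theorem 3.6 reduce $\mathbb E\|e\|_S^2$ by the factor $\varepsilon$ within the number (3.18) of outer iterations.*

*(ii) For every $\tau\in(0,1)$ and every sufficiently large $\kappa$, there are a problem (1.1) with $\eta=\tau$, a starting point, and an inner solver satisfying the test in (i), such that (2.2) holds for all stepsizes.*

*(iii) Suppose that $\|r_0\|\le\tau\|\tilde g_0\|$, that $\|r_k\|\le\tau\|\tilde g_{k-1}\|$ for $k\ge1$, and that $\eta\le1/4$. Then there is a rule with nonnegative stepsizes for which the bound in (i) holds, with different constants.*

**Proof** Part (i) is Theorem 3.6. For (ii), take $S$ and $F$ from Theorem 2.1, and put $A=B=S$ and $D=0$. The Schur complement is then $S$, and $BA^{-1}=I$. Let the inner solver return the vector $u_{k+1}$ whose residual is $r_k=Se_k-F(e_k)$.

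For (iii), scale so that $L=1$. Use the sequence of Theorem 3.6 for tolerance $2\eta$ and accuracy $\varepsilon/2$, and let $\Lambda$ be the bound on its cost. If $k\ge1$ and $\|\tilde g_k\|<\frac12\|\tilde g_{k-1}\|$, reject the evaluation by setting $\alpha_k=0$. Otherwise take the next scheduled step. Every accepted evaluation satisfies (1.2) with $2\eta$ in place of $\eta$.

Suppose that a step $\alpha$ is taken with true gradient $g$ and accepted gradient $\tilde g$, so that $\|\tilde g\|\le2\|g\|$. The new true gradient satisfies $\|g^+\|\le(1+2\alpha)\|g\|$. If $z\ge1$ rejections follow, the last rejected evaluation shows that

$$\|g^+\|\le\left(2^{-z}+\eta\,2^{1-z}\right)\|\tilde g\|\le3\cdot2^{-z}\|g\|.$$

Thus $\|g^+\|\le(4+2\alpha)2^{-z}\|g\|$ for every $z\ge0$. After $Z$ rejections in total, the true gradient therefore has norm at most $2^{\Lambda-Z}\|g_0\|$.

Stop early if $Z$ reaches $\Lambda+\frac12\log_2(2\kappa/\varepsilon)$. In that event $\|e\|_S^2\le\frac\varepsilon2\|e_0\|_S^2$. The runs that complete the schedule contribute at most the same amount to the expectation. This follows from Theorem 3.6, by continuing the stopped runs with exact gradients. The number of outer iterations is at most $2\Lambda+\frac12\log_2(2\kappa/\varepsilon)+1$, which is of the form (3.18). *q.e.d.*

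## 5. Conclusions and discussions

We have determined, up to a constant factor, the relative error at which stepsizes cease to give a polynomial worst-case speedup of the inexact Uzawa algorithm. This bears on the questions of Hu and Dai [13] in two ways. First, no analysis based only on (1.2) with fixed $\eta$ can show that a method of BB type has a better order in $\kappa$ than the Uzawa algorithm. This does not conflict with their experiments, where the errors were random or came from a particular inner solver. Second, a method that uses only stepsizes and has a nearly optimal exponent does exist. A tolerance $\eta=1/\log\kappa$ is more than enough for it, and this amounts to $O(\log\log\kappa)$ correct digits in each gradient.

The results concern asymptotic worst-case behavior. The constants are large, Algorithm 3.4 is not proposed as a practical solver, and its use requires bounds on the spectrum.

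Three questions are left open. We have not decided whether a deterministic rule that sees only the inexact gradients can reach the same threshold. We have not found the exact exponent of $\kappa$ when $\eta^2\log\kappa$ tends to a positive constant. Finally, for the test in Theorem 4.2(iii) we have proved only the upper bound.
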